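# Online Conformal Prediction with Local Efficiency Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online conformal prediction against a benchmark that moves with the data. The $T$ days are divided into $n$ windows. In each window, the benchmark plays the shortest interval that, in hindsight, covers a $(1-\alpha)$-fraction of that window. For $n=1$, Srinivas (2026) showed that approximating the benchmark's length on arbitrary sequences forces miscoverage to exceed $\alpha$ by a factor that grows with the aspect ratio. We ask whether this price must be paid again in every window.

We show that it is paid only once. When the number of windows and the number of outliers allowed per window are both large compared with the logarithm of the aspect ratio, a randomized algorithm achieves length ratio $1+o(1)$ and miscoverage $(1+o(1))\alpha$ on every sequence. At miscoverage $c\alpha$ with $c>1$, its excess length decays as $e^{-(c-1-\ln c)n}$, and we prove that this exponent is exactly optimal as $\alpha\to0$. Randomization is necessary: deterministic algorithms with length ratio $\mu\ge2$ have optimal miscoverage $(1+\Theta(1/\mu))\alpha$, and cannot go below about $2\alpha$ if they must play intervals.

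## 1 Introduction

A conformal predictor uses past observations to build a set that should contain the next one. It is judged on *coverage*, how often the set contains the observation, and on *efficiency*, how small the set is. In the online setting, average coverage $1-\alpha$ can be achieved with no assumptions on the data (Gibbs and Candès, 2021).

Srinivas (2026) asked whether efficiency can be guaranteed as well. Let $\mathrm{Opt}_S(\alpha)$ be the length of the shortest interval containing a $(1-\alpha)$-fraction of a sequence $S\in[0,1]^T$. Let $\omega\in(0,1]$ be a scale lower bound, called $\mathsf{minwidth}$ there. For $\mu>3$, that paper achieves average length at most $\mu\max\{\mathrm{Opt}_S(\alpha),\omega\}$ with
$$O\Big(\frac{\log(1/\omega)}{\log\mu}\,(\alpha T+1)\Big)\tag{1}$$
mistakes. It also proves a nearly matching lower bound. So efficiency costs a multiplicative factor in miscoverage, however long the sequence is.

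One fixed interval is a poor description of data that drift. Srinivas also discusses the *daily optimum*, which is defined when each day's point has its own distribution. Its analogue for an individual sequence chooses the best interval afresh in each window of days. Competing with this benchmark looks like solving many copies of a hard problem. Indeed, if the length guarantee is required in each window separately, the lower bound applies to every copy. But the objective is the average length over all days, which leads to our question.

> *Must the price of efficiency be paid again in every window?*

**Problem statement.** There are $T=nW$ days, divided into $n$ consecutive windows of $W$ days. We assume that $\alpha\le1/2$ and that $k=\alpha W$ is a positive integer. These parameters are known. On day $t$ the algorithm plays a measurable set $C_t\subseteq[0,1]$, and then $y_t\in[0,1]$ is revealed. A *mistake* is a day with $y_t\notin C_t$. The *average volume* is $\frac1T\sum_t\mathrm{vol}(C_t)$, where $\mathrm{vol}$ is Lebesgue measure.

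Let $\mathrm{Opt}_i$ be the length of the shortest closed interval that misses at most $k$ points of window $i$. The *local optimum* is
$$\mathrm{Loc}_S=\frac1n\sum_{i=1}^n\mathrm{Opt}_i .$$
For $n=1$ this is $\mathrm{Opt}_S(\alpha)$. In general the two are incomparable: the local optimum may change its interval, but it may not move its outliers between windows. For randomized algorithms, volume and mistakes are measured in expectation.

### 1.1 Results

**Results for arbitrary sequences.** Our first result is that the multiplicative overhead disappears in volume and in mistakes at the same time.

**Theorem 1.1** (Informal version of Corollary 2.3(a)). *Let $\varepsilon\le1/2$ and $n,k\ge\log(1/\varepsilon)$. There is a randomized algorithm that, on every sequence, plays intervals of average volume at most $\mathrm{Loc}_S+\varepsilon$ and makes at most*
$$\Big(1+O\Big(\sqrt{\tfrac{\log(1/\varepsilon)}{n}}+\sqrt{\tfrac{\log(1/\varepsilon)}{k}}\Big)\Big)\,\alpha T$$
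*mistakes.*

Taking $\varepsilon=\omega^2$ gives volume approximation $\mu=1+\omega$. The term involving $k$ is the usual cost of learning a good interval within a window. The term involving $n$ is what remains of (1), and we determine it sharply.

Let $\mathrm{Excess}(c)$ be the infimum of those $\varepsilon\ge0$ for which some algorithm, on every sequence, has average volume at most $\mathrm{Loc}_S+\varepsilon$ and makes at most $c\alpha T$ mistakes. Write
$$\psi(c)=c-1-\ln c .$$

**Theorem 1.2** (Informal version of Corollary 2.3(b) and Theorem 4.2). *For every $c>1$,*
$$\mathrm{Excess}(c)=e^{-(\psi(c)+o(1))\,n},$$
*where first $n\to\infty$ with $k/n\to\infty$, and then $\alpha\to0$. The upper bound holds for every $\alpha$. For every $\alpha\le1/4$, every $1\le c\le 17/16$, and long enough windows, $\mathrm{Excess}(c)=\Theta(n^{-1/2})\,e^{-\Theta(n(c-1)^2)}$.*

If we allow a constant volume approximation, the overhead in (1) returns as an additive term, with $W$ in place of $T$. In this sense the price is paid once.

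**Theorem 1.3** (Informal version of Theorems 2.4 and 4.3). *Let $\mu\ge3$ and $\alpha\le1/4$. Suppose that $\log(1/\omega)/\log\mu\le n\le\omega^{-1/2}/(576\mu^2)$ and that windows are long enough. Among algorithms with average volume at most $\mu\max\{\mathrm{Loc}_S,\omega\}$ on every sequence, the optimal number of mistakes is*
$$\alpha T+\Theta\Big(\frac{\log(1/\omega)}{\log\mu}\,\alpha W\Big).$$

These lower bounds use an oblivious adversary, and they hold for randomized algorithms that play arbitrary sets.

All of our algorithms are built from *runs* of Algorithm 1. A run is a stretch of consecutive days inside one window. It applies exponential weights to a grid $\mathcal I$ of intervals, trading volume against mistakes at a price that may rise as mistakes accumulate. The grid and the constants $\gamma$ and $\kappa\approx k$ are defined in Section 2.

> **Algorithm 1: Meta-algorithm for one run**
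>
> **Require:** a nondecreasing price function $p:[0,\infty)\to(0,\infty)$.
>
> Set the counter $x\leftarrow0$, and set $L(I)\leftarrow0$ for all $I\in\mathcal I$. On each day $t$ of the run:
> 1. Set $\tau\leftarrow W p(x)/\big(\kappa(1-e^{-\gamma})\big)$.
> 2. Let $\rho_t(I)\propto\exp\big(-(L(I)+\mathrm{vol}(I))/\tau\big)$.
> 3. Play an interval drawn from $\rho_t$, and observe $y_t$.
> 4. Set $L(I)\leftarrow L(I)+\mathrm{vol}(I)+\gamma\tau\mathbf 1[y_t\notin I]$ for all $I$.
> 5. Set $x\leftarrow x+e_t/\kappa$, where $e_t=\Pr_{I\sim\rho_t}[y_t\notin I]$.

**Results for deterministic algorithms.** The algorithm achieving (1) is deterministic. Now that the leading constant is at stake, randomization matters.

**Theorem 1.4** (Informal version of Theorem 5.1). *Fix $\mu>1$, let $\varepsilon\to0$, and let $n,k\gg\log(1/\varepsilon)$. Among deterministic algorithms with average volume at most $\mu(\mathrm{Loc}_S+\varepsilon)$, the optimal miscoverage lies between*
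$$\Big(1+\frac{1-2\alpha}{\mu+1}\Big)\alpha\qquad\text{and}\qquad\Big(1+\frac1{\mu-1}\Big)\alpha .$$
*If the algorithm must play intervals, it lies between $2\alpha$ and $2(1+\frac1{\mu-1})\alpha$.*

**"Best of both worlds."** Srinivas shows that competing with $\mathrm{Opt}_S(\alpha)$ on all sequences forces a multiplicative overhead even on i.i.d. data. Competing with the local optimum does not. One algorithm has miscoverage $\alpha+o(1)$ and matches the local optimum on every sequence. It also matches $\mathrm{Opt}_S(\alpha)$ on exchangeable sequences, and the daily optimum on independent sequences with few change points (Corollary 3.1).

### 1.2 Technical Overview

**Why the lower bound does not repeat.** The hard instance of Srinivas is a staircase of phases at increasing scales. The last phase consists of outliers. The algorithm cannot tell which phase is last, so it must decline them all. However, a phase that the algorithm declines and the benchmark covers is volume that the algorithm has saved.

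With one window, these savings go unused. With many, they can be spent on covering points that the benchmark discards, so that some windows have fewer than $k$ mistakes. We arrange for the savings to grow geometrically in the number of mistakes beyond $k$ per window. After logarithmically many doublings, they pay for playing $[0,1]$ on every remaining day.

**Where the exponent comes from.** A run with $\kappa x$ mistakes exceeds the benchmark's volume by at most $p(x)-\int_0^xp$. For every bounded $p$, this quantity has mean zero when $x$ is a standard exponential variable. This suggests treating the mistakes of successive windows as the gaps of a Poisson process. A budget of $cn$ then lasts for a $\mathrm{Poisson}(cn)$ number of windows, which falls short of $n$ with probability about $e^{-n\psi(c)}$. Our algorithm uses this shortfall probability as its price.

**Challenges for the lower bound.** To match the exponent, the adversary can waste almost nothing. In the original staircase, the benchmark pays for a step throughout the window, including the days before the step appears. We remove this waste by making successive steps much *longer in time and smaller in height*.

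We draw the number of steps from one distribution to test the volume guarantee, and from another to test the mistake guarantee. Each step is scaled by the likelihood ratio between the two, which makes the algorithm indifferent to covering it. The exponent is then a relative entropy between two geometric distributions.

### 1.3 Related Work

**Online conformal prediction.** The model, the staircase idea, and the bounds for $n=1$ are due to Srinivas (2026). Bhatnagar et al. (2023) bound quantile-loss regret on every time interval, which does not control the ratio to the shortest valid interval. Yang et al. (2024) adjust a weight between length and miscoverage online. Podkopaev et al. (2024) and Liu, Dobriban and Orabona (2026) obtain coverage from betting arguments. Gui et al. (2026) study the cost on i.i.d. data of enforcing long-run coverage, and M. Liu (2026) studies the cost in set size of a pathwise mistake quota.

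**Online learning with constraints.** Mannor et al. (2009) showed that the best action satisfying a constraint on average is in general unattainable. Liakopoulos et al. (2019) obtain sublinear regret against a fixed action that is feasible on every window.

The closest work is that of Braverman et al. (2025) on learning with budgets. Their "pacing over windows" benchmark is re-optimized in each window, as ours is. They prove matching bounds of order $n^{-1/2}+W^{-1/2}$ on average regret, up to logarithms. Thus both the form of the benchmark and the order $n^{-1/2}$ at $c=1$ have precedent.

A bound of that form gives a constant volume approximation only when $n$ and $W$ are polynomial in $1/\omega$. We show that a small slack in coverage makes the excess exponentially small, so that logarithmic $n$ and $k$ suffice, and we find the exponent. Our lower bounds must also be realized by intervals, whose costs the adversary cannot choose.

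**Techniques we borrow.** Running an experts algorithm on a Lagrangian is standard (see Immorlica et al., 2022). We use the algorithm and tuning of Freund and Schapire (1997). Prices that rise as a resource is consumed go back to Awerbuch et al. (1993), and tail probabilities serve as potentials in Cesa-Bianchi et al. (1996). The rounding in Section 5 is a threshold vote, as in Gasparin and Ramdas (2024).

## 2 Algorithmic Guarantees for Arbitrary Sequences

Fix a resolution $\delta\in(0,1]$. Let $\mathcal I$ consist of the closed subintervals of $[0,1]$ whose endpoints are multiples of $1/\lceil2/\delta\rceil$. Every interval lies in a member of $\mathcal I$ that is longer by at most $\delta$. Set
$$\Lambda=2\ln(4/\delta),\qquad \gamma=\ln\big(1+\sqrt{2\Lambda/k}\big),\qquad \kappa=k+\sqrt{2k\Lambda}+\Lambda+1 .$$
Then $\ln|\mathcal I|\le\Lambda$. With $z=\sqrt{2\Lambda/k}$, the inequality $\gamma\le\sinh\gamma$ gives
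$$\frac{\gamma k+\Lambda}{1-e^{-\gamma}}\le k\Big(1+\frac z2\Big)+\Lambda\Big(1+\frac1z\Big)=\kappa-1 .\tag{2}$$

Let $v_t$ be the expected volume under $\rho_t$. Since $\rho_t$ is a deterministic function of $y_1,\dots,y_{t-1}$, our bounds on $\sum_tv_t$ and $\sum_te_t$ hold surely, even if the sequence is chosen adaptively.

**Lemma 2.1** (Meta-algorithm Guarantee). *Suppose that a run of Algorithm 1 lasts $d$ days inside window $i$ and ends with counter $x$. Then*
$$\frac1W\sum_tv_t\;\le\;\frac dW(\mathrm{Opt}_i+\delta)+p(x)-\int_0^xp(u)\,du .$$

*Proof.* Number the days of the run $1,\dots,d$. Let $\tau_t$ be the value of $\tau$ on day $t$, and let $L_t,x_t$ be the values at the end of that day. Define
$$F(L,\tau)=-\tau\ln\Big(\frac1{|\mathcal I|}\sum_Ie^{-L(I)/\tau}\Big)=\min_\rho\big\{\langle\rho,L\rangle+\tau\,\mathrm{KL}(\rho\,\|\,\mathrm{Unif})\big\}.$$
The second expression shows that $F$ is nondecreasing in $\tau$, and that $F(L,\tau)\le L(I)+\tau\Lambda$ for every $I$.

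The distribution $\rho_t$ is the minimizer for $(L_{t-1}+\mathrm{vol},\tau_t)$. Hence
$$F(L_{t-1}+\mathrm{vol},\tau_t)\ge F(L_{t-1},\tau_t)+v_t .$$
The first expression gives
$$F(L_t,\tau_t)-F(L_{t-1}+\mathrm{vol},\tau_t)=-\tau_t\ln\big(1-(1-e^{-\gamma})e_t\big)\ge Wp(x_{t-1})(x_t-x_{t-1}).$$
Add these inequalities over $t$. Since $\tau_t$ is nondecreasing and $F(0,\tau)=0$,
$$\sum_tv_t+W\sum_tp(x_{t-1})(x_t-x_{t-1})\le F(L_d,\tau_d).$$

Some $I\in\mathcal I$ has length at most $\mathrm{Opt}_i+\delta$ and misses at most $k$ points of the run. By (2),
$$F(L_d,\tau_d)\le d(\mathrm{Opt}_i+\delta)+\tau_d(\gamma k+\Lambda)\le d(\mathrm{Opt}_i+\delta)+Wp(x)\,\frac{\kappa-1}\kappa .$$
Finally, $x_t-x_{t-1}\le1/\kappa$ and $p$ is nondecreasing, so
$$\int_0^xp-\sum_tp(x_{t-1})(x_t-x_{t-1})\le\frac1\kappa\sum_t\big(p(x_t)-p(x_{t-1})\big)\le\frac{p(x)}\kappa .$$
Combining the last three displays proves the lemma. ∎

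We now choose prices for which these error terms telescope. Let $N_m$ be a Poisson variable with mean $m$. For integers $r\ge1$, define
$$\Phi_r(m)=\mathbb E\,(r-N_m)^+\quad(m\ge0),\qquad\Phi_r(m)=r-m\quad(m<0).$$
For bounded $f$ we have $\frac{d}{dm}\mathbb Ef(N_m)=\mathbb E[f(N_m+1)-f(N_m)]$. It follows that, for $r\ge2$ and all real $m$,
$$-\Phi_r'(m)=\Phi_r(m)-\Phi_{r-1}(m)=\Pr[N_{\max\{m,0\}}\le r-1].\tag{3}$$

**Theorem 2.2** (Poisson Pricing). *For every $M>0$, there is an algorithm that, on every sequence, makes at most $\kappa M+1$ mistakes and plays intervals of average volume at most*
$$\mathrm{Loc}_S+\delta+\frac{\Phi_{n+1}(M)}n .$$
*Moreover, for $c\ge1$,*
$$\frac{\Phi_{n+1}(cn)}n\le\frac3{2\sqrt n}\,e^{-n\psi(c)}.\tag{4}$$

*Proof.* Maintain a remaining budget $m$, initially $M$. In window $i$, put $r=n+2-i$ and start a run with
$$p(x)=-\Phi_r'(m-x).$$
By (3), this price is positive and nondecreasing. End the run when the window ends or as soon as $x\ge m$, and then subtract $x$ from $m$. Once $m\le0$, play $[0,1]$ on all remaining days. The counters sum to at most $M+1/\kappa$, which gives the mistake bound.

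For each run, (3) gives
$$\begin{aligned}p(x)-\int_0^xp&=\big[\Phi_r(m-x)-\Phi_{r-1}(m-x)\big]-\big[\Phi_r(m-x)-\Phi_r(m)\big]\\&=\Phi_r(m)-\Phi_{r-1}(m-x).\end{aligned}$$
Suppose that the last run is in window $i$ and leaves budget $m'$. By Lemma 2.1, the total volume of all runs, divided by $W$, is at most
$$n(\mathrm{Loc}_S+\delta)+\Phi_{n+1}(M)-\Phi_{n+1-i}(m').$$
If $m'>0$, no days remain and the subtracted term is nonnegative. If $m'\le0$, the subtracted term is at least $n+1-i$. This pays for playing $[0,1]$ in the rest of window $i$ and in the $n-i$ later windows.

To prove (4), note that for $j\le n$,
$$\Pr[N_{cn}=j]=e^{-(c-1)n}c^j\Pr[N_n=j]\le e^{-n\psi(c)}\Pr[N_n=j].$$
Thus $\Phi_{n+1}(cn)\le e^{-n\psi(c)}\Phi_{n+1}(n)$. Also $\Phi_{n+1}(n)\le1+\frac12\mathbb E|N_n-n|\le1+\frac12\sqrt n\le\frac32\sqrt n$. ∎

**Corollary 2.3** (Algorithm for Arbitrary Sequences).

*(a) Let $\varepsilon\in(0,1]$, $\delta=\varepsilon/2$ and $\ell=\ln(3/\varepsilon)$. There is an algorithm that, on every sequence, has average volume at most $\mathrm{Loc}_S+\varepsilon$ and makes at most*
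$$\big(k+\sqrt{2k\Lambda}+\Lambda+1\big)\big(n+\sqrt{2n\ell}+\ell\big)+1$$
*mistakes.*

*(b) For fixed $c\ge1$ and $n$, we have $\limsup_{k\to\infty}\mathrm{Excess}(c)\le\frac32n^{-1/2}e^{-n\psi(c)}$. For fixed $c>1$, if $n\to\infty$ and $k/n\to\infty$, then $\mathrm{Excess}(c)\le e^{-(\psi(c)-o(1))n}$.*

*Proof.* (a) Put $s=\sqrt{2\ell/n}$ and $c=1+s+s^2/2$. Since $\ln c\le s$, we have $n\psi(c)\ge\ell$. Apply Theorem 2.2 with $M=cn$.

(b) Take $M=(c\alpha T-1)/\kappa$. Use $\delta=1/k$ for the first claim and $\delta=e^{-n\psi(c)}$ for the second. In both cases $\Lambda=o(k)$, so $M/n\to c$. The first claim follows from (4) and the continuity of $\Phi_{n+1}$. The second follows from (4) with $M/n$ in place of $c$. ∎

When a volume approximation $\mu$ is allowed, savings are multiplied by $\mu$ while losses are not. A constant price within each run then suffices.

**Theorem 2.4** (Paying the Overhead Once). *Let $\mu\ge3$ and $\delta=\omega/50$. There is an algorithm that, on every sequence, plays intervals of average volume at most $\mu\max\{\mathrm{Loc}_S,\omega\}$ and makes at most*
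$$\kappa\Big(n+2+\frac{5\ln(10/\omega)}{\ln\mu}\Big)$$
*mistakes.*

*Proof.* Put $b=\mu^{1/5}$, $a=1-1/b$ and $\nu=0.94\mu$. We have
$$\nu\ge b^2+b\qquad\text{and}\qquad2\nu\ge b^3+b^2+b,\tag{5}$$
since both hold at $b^5=3$ and the right sides divided by $b^5$ are decreasing.

Maintain a balance $B$, initially $B_0=n\omega/10$. Each run uses the constant price $aB$. It ends when its window ends or as soon as $x\ge2$, so its final counter is at most $3$. The new balance is
$$B'=Bb^{x-1}\ \text{ if }x<2,\qquad B'=Bb^x\ \text{ if }x\ge2 .$$
If $B'\ge n$, play $[0,1]$ on all remaining days. Otherwise start a new run.

*Volume.* For one run, write $V=\frac1W\sum_tv_t$ and $V^*=\frac dW(\mathrm{Opt}_i+\delta)$. Lemma 2.1 says that $V^*-V\ge aB(x-1)$. We claim that
$$\nu V^*-V\ge B'-B.\tag{6}$$
If $x\le1$, then $\nu V^*-V\ge aB(x-1)\ge B(b^{x-1}-1)$. The second inequality holds by convexity, because it is an equality at $x=0$ and $x=1$.

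If $x\ge1$, then $\nu V^*-V\ge\nu(V^*-V)\ge\nu aB(x-1)$. It remains to compare $\nu a(x-1)$ with $b^{x-1}-1$ on $[1,2]$, and with $b^x-1$ on $[2,3]$. By convexity it suffices to check the endpoints, where the comparisons follow from (5).

Sum (6) over the runs. If the algorithm switches to $[0,1]$, its final balance is at least $n$ and pays for the remaining days. So the average volume is at most
$$\nu(\mathrm{Loc}_S+\delta)+\omega/10\le(0.96\mu+0.1)\max\{\mathrm{Loc}_S,\omega\}\le\mu\max\{\mathrm{Loc}_S,\omega\}.$$

*Mistakes.* Let $X$ be the sum of the counters before the last run. A run with $x<2$ ends a window, so at most $n-1$ of these earlier runs have $x<2$. When the last run starts, we therefore have $B_0b^{X-(n-1)}\le B<n$. Thus $X\le n-1+\log_b(10/\omega)$. The last run adds at most $3$. ∎

## 3 Algorithmic Guarantees for Exchangeable Sequences

Section 2 uses $k$ only as the number of points that the benchmark may miss in a window. Increasing it slightly gives guarantees against the two benchmarks of Srinivas (2026). If $y_t\sim\mathcal D_t$, the volume of the daily optimum is $\frac1T\sum_t\min\{\mathrm{vol}(I):\mathcal D_t(I)\ge1-\alpha\}$, where $I$ ranges over closed intervals.

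**Corollary 3.1** (Simultaneous Guarantee). *There is a single algorithm whose miscoverage on every sequence is at most $\alpha+O(\sqrt{\log T/W}+\sqrt{\log T/n})$, and whose expected average volume is at most:*

1. *$\mathrm{Loc}_S+1/T$ on every sequence;*
2. *$\mathbb E\,\mathrm{Opt}_S(\alpha)+2/T$ on exchangeable sequences;*
3. *the volume of the daily optimum plus $s/n+2/T$, if the $y_t\sim\mathcal D_t$ are independent and $\mathcal D_t$ changes at most $s$ times.*

*Proof.* Apply Corollary 2.3(a) with $\varepsilon=1/T$ and with $k'=\lceil k+\sqrt{W\ln T}\rceil$ in place of $k$. This gives the first claim and the miscoverage bound, which is trivial unless $n,W\ge\log T$.

A sum of $W$ indicators with expectation at most $k$ exceeds $k'$ with probability at most $T^{-2}$. This holds for independent indicators and for sampling without replacement (Hoeffding, 1963). For the second claim, condition on the multiset of points, fix an interval attaining $\mathrm{Opt}_S(\alpha)$, and apply this bound to its misses in each window. For the third, apply it to the daily optimal interval in each window that contains no change. Each of the other windows contributes at most $1/n$. ∎

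With $n=W$, the coverage error is $\widetilde O(T^{-1/4})$. This is larger than the $\widetilde O(T^{-1/2})$ that Srinivas obtains for exchangeable sequences alone, but it holds on every sequence.

## 4 Lower Bounds for Arbitrary Sequences

All lower bounds in this section come from one construction. Fix $\mu\ge1$. A *staircase* consists of:

- numbers $d_1,\dots,d_H\ge2$, with each $d_jk$ an integer and $\sum_jd_j\le1/\alpha$;
- two distributions $P,Q$ with full support on $\{1,\dots,H\}$.

Write $\bar P_j=\sum_{l\ge j}P(l)$ and $\bar Q_j=\sum_{l\ge j}Q(l)$, so that $\bar Q_{H+1}=0$. Define the likelihood ratios $r_j=\bar P_j/\bar Q_j$ and $s_j=P(j)/Q(j)$. We require that
$$\sum_{l<j}\frac{r_l}{d_l}\le\frac12\min\{r_j,s_j\}\qquad\text{for all }j.\tag{7}$$
The *gain* $g$ and *cap* $\bar p$ of the staircase are
$$g=\sum_{j=1}^H\bar P_j\Big(1-\frac{\bar Q_{j+1}}{\bar Q_j}h_j\Big),\qquad \bar p=\frac{\alpha\min_jd_j}{H\max_js_j},$$
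where
$$h_j=\frac{\mu-1+\alpha(d_1+\dots+d_j)}{\alpha d_j}.$$

Roughly, a staircase forces $gk$ mistakes in a window. In doing so it multiplies the scale of the instance by $s_J$, where $J\sim P$. It can be reused until the scale passes $\bar p$.

**Lemma 4.1** (Staircase Lemma). *Fix a staircase and $0<\theta\le\bar p$. Let $J_1,J_2,\dots$ be i.i.d. from $P$. Let $A$ be the minimum of $n$ and the first $i$ with $\theta s_{J_1}\cdots s_{J_i}>\bar p$. Suppose that an algorithm, on every sequence, has average volume at most $\mu\,\mathrm{Loc}_S+\varepsilon$ and makes at most $Mk$ mistakes. Then*
$$M\ \ge\ n+(g-1)\,\mathbb EA-\frac{nH}{\sqrt k}-\frac{n\varepsilon}\theta .$$

*Proof.* **One window.** Given a starting price $p\le\bar p$, put
$$u_j=\frac{p\,r_j}{\alpha d_j},\qquad U_j=u_1+\dots+u_j,\qquad U_0=0.$$
Call $(U_{j-1},U_j]$ *step $j$*. Since $r_j\le\max_ls_l$, we have $U_H\le1$.

Given $J\in\{1,\dots,H\}$, the window begins with phases $1,\dots,J$, where phase $j$ lasts $d_jk$ days. Some points will be *marked*. A day of phase $j$ is *live* if fewer than $k$ earlier points of that phase are marked. Points are generated with fresh randomness as follows.

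- On a live day of phase $j$, with probability $1/d_j$, the point is marked and is uniform on step $j$.
- Every other point of phase $j$ is uniform on $[0,U_{j-1}]$.
- After phase $J$, all points are uniform on $[0,U_{J-1}]$.

Here a uniform point of $[0,0]$ is $0$. Only the marked points of phase $J$ lie outside $[0,U_{J-1}]$, so the optimum of the window is at most $U_{J-1}$.

Define the *current price* $\pi_t$ to be $pr_j$ during phase $j$, and $ps_J$ after phase $J$. Define the *cost* of day $t$ to be
$$\frac{\mathrm{vol}(C_t)}W+\frac{\pi_t\mathbf 1[y_t\notin C_t]}k .$$
Let $\mathcal F_t$ record the algorithm's randomness, the points and marks before day $t$, and the phase (if any) of each day up to and including $t$. It determines $C_t$ and $\pi_t$.

Suppose that, given $\mathcal F_t$, the law of $y_t$ has density at least $\alpha/\pi_t$ on a region $R$. Each unit of length in $R$ then costs $1/W$ if it is covered, and at least $\alpha/k=1/W$ in expectation if it is not. So the conditional expected cost is at least $\mathrm{vol}(R)/W$.

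On a live day of phase $j$, the density on step $j$ is $1/(d_ju_j)=\alpha/\pi_t$. On every day of phase $j\ge2$, the density on $[0,U_{j-1}]$ is at least $1/(2U_{j-1})$, which is at least $\alpha/\pi_t$ by (7). The same holds for $[0,U_{J-1}]$ after phase $J$, when $J\ge2$.

We can therefore charge $u_j/W$ for each live day of phase $j$. If $J>j$, we can also charge it for every day of the window after phase $j$. Given that phase $j$ occurs, its expected number of live days is $d_j$ times its expected number of marks, namely
$$d_j\,\mathbb E\min\{\mathrm{Bin}(d_jk,1/d_j),\,k\}\ge d_j(k-\sqrt k).$$
Hence, when $J\sim Q$, the expected cost of the window minus $\mu$ times its expected optimum is at least
$$\sum_j\Big[\bar Q_j\,pr_j\big(1-k^{-1/2}\big)+\bar Q_{j+1}u_j\big(1-\alpha(d_1+\dots+d_j)-\mu\big)\Big]\ \ge\ p\Big(g-\frac H{\sqrt k}\Big).\tag{8}$$

**The whole sequence.** The first window has starting price $p_1=\theta$. If $p_i\le\bar p$, window $i$ is *active*. It is generated as above with a fresh $J$, and $p_{i+1}=p_is_J\le1$.

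Otherwise, window $i$ uses the trivial staircase with $H=1$ and $d_1=1/\alpha$. This staircase has gain $1$ and cap $1$, and it leaves the price unchanged. Let $g_i\in\{g,1\}$ be the gain used in window $i$.

Let $\mathbb Q$ and $\mathbb P$ be the laws of the whole process when active windows draw $J$ from $Q$ and from $P$, respectively. The two laws differ only in these draws. So the likelihood ratio $d\mathbb P/d\mathbb Q$ is $\pi_t/\theta$ on $\mathcal F_t$, and it is $p_i/\theta$ on the history before window $i$. Given $\mathcal F_t$, the point $y_t$ has the same law under both. Therefore
$$\sum_t\mathbb E_{\mathbb Q}\big[\pi_t\mathbf 1[y_t\notin C_t]\big]=\theta\sum_t\mathbb P[y_t\notin C_t]\le\theta Mk .$$
Together with the volume guarantee under $\mathbb Q$ and with (8), this gives
$$\begin{aligned}n\varepsilon+\theta M&\ge\mathbb E_{\mathbb Q}\Big[\text{total cost}-\mu\sum_i\mathrm{Opt}_i\Big]\\&\ge\sum_i\mathbb E_{\mathbb Q}\Big[p_i\Big(g_i-\frac H{\sqrt k}\Big)\Big]=\theta\sum_i\mathbb E_{\mathbb P}\Big[g_i-\frac H{\sqrt k}\Big].\end{aligned}$$
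Under $\mathbb P$, the number of active windows is distributed as $A$. Dividing by $\theta$ proves the lemma. ∎

To bound $\mathbb EA$, note that under $P$ the variable $\ln s_J$ has mean $D=\mathrm{KL}(P\|Q)\ge0$. Let $\sigma^2$ be its variance. For every $\lambda>0$, Kolmogorov's maximal inequality gives
$$\theta=\bar p\,e^{-nD-\lambda}\quad\Longrightarrow\quad\mathbb EA\ge n\big(1-n\sigma^2/\lambda^2\big).\tag{9}$$

**Theorem 4.2** (Lower Bound on Excess Volume).

*(a) For every $c>1$ and $\xi>0$, there is an $\alpha_0>0$ with the following property. For every $\alpha\le\alpha_0$ and all sufficiently large $n$ and $k$,*
$$\mathrm{Excess}(c)\ge e^{-(\psi(c)+\xi)n}.$$

*(b) There is an absolute constant $C$ such that, if $\alpha\le1/4$, $1\le c\le17/16$ and $k\ge4096n$, then*
$$\mathrm{Excess}(c)\ge\frac1{C\sqrt n}\,e^{-Cn(c-1)^2}.$$

*Proof.* We apply Lemma 4.1 with $\mu=1$ and $M=cn$. Here $h_j=(d_1+\dots+d_j)/d_j$.

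(a) Choose $c'>c$ with $\psi(c')<\psi(c)+\xi/2$. Let $Q$ and $P$ be the laws of $\min\{G,H\}$, where $G$ is geometric on $\{1,2,\dots\}$ with success probability $q$ and $q/c'$, respectively. Truncation cannot increase relative entropy, so for every $H$,
$$D\le\ln\frac1{c'}+\Big(\frac{c'}q-1\Big)\ln\frac{1-q/c'}{1-q}.$$
The right side tends to $\psi(c')$ as $q\to0$. Fix $q$ so that it is at most $\psi(c)+\xi/2$.

Take $d_j=d\beta^{j-1}$ for integers $d,\beta\ge2$. Then $h_j\le1+1/(\beta-1)$ and $\bar Q_{j+1}/\bar Q_j\le1-q$. It follows that
$$g\ge\Big(q-\frac1{\beta-1}\Big)\sum_{j\le H}\bar P_j .$$
The sum tends to $c'/q$ as $H\to\infty$, so we can fix $\beta$ and $H$ with $g>c$. Next fix $d$ large enough for (7), and put $\alpha_0=1/\sum_jd_j$.

Use (9) with $\lambda=\xi n/4$, so that $\mathbb EA=(1-o(1))n$. For large $n$ and $k$, the lemma gives
$$\varepsilon\ge\frac{g-c}2\,\theta\ge\frac{g-c}2\,\bar p\,e^{-(\psi(c)+3\xi/4)n}.$$
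The prefactor does not depend on $n$ or $k$, so the claim follows.

(b) Take $H=2$ and $d_1=d_2=d=\lfloor1/(2\alpha)\rfloor$. Then $d\ge2$ and $\alpha d\ge1/3$. Let $Q$ be uniform and let $P(2)=\frac12+\eta$, where
$$\eta=2(c-1)+\frac1{8\sqrt n}\le\frac14 .$$
We have $r_1=1$, $s_1=1-2\eta$ and $r_2=s_2=1+2\eta$. So (7) holds, $g=1+\eta$, and $\bar p\ge1/12$.

Bounding relative entropy by the $\chi^2$-divergence gives $D\le4\eta^2$. The two values of $\ln s_J$ differ by at most $8\eta$, so $\sigma^2\le16\eta^2$. Using (9) with $\lambda=8\eta\sqrt n$ gives $\mathbb EA\ge3n/4$. By the lemma,
$$\frac\varepsilon\theta\ge\frac34\eta-(c-1)-\frac2{\sqrt k}\ge\frac1{16\sqrt n}.$$
Finally, $nD+\lambda=O(1+n(c-1)^2)$, which gives the required bound on $\theta$. ∎

The same lemma shows that the additive term in Theorem 2.4 is necessary.

**Theorem 4.3** (Lower Bound for Volume Approximation $\mu$). *Let $\mu\ge1$, $\alpha\le1/4$, $576n\mu^2\le\omega^{-1/2}$ and $k\ge(32n)^2$. Suppose that an algorithm has average volume at most $\mu\max\{\mathrm{Loc}_S,\omega\}$ on every sequence. Then its worst-case number of mistakes is at least*
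$$\alpha T+\frac{\alpha W}{16}\min\Big\{n,\ \frac{\ln(1/\omega)}{\ln(6\mu)}\Big\}.$$

*Proof.* Use $H=2$ and $d_1=d_2=\lfloor1/(2\alpha)\rfloor$ again, now with $Q(2)=1/(12\mu)$ and $P(2)=1/2$. Then $s_1<1$ and $r_2=s_2=6\mu$, so (7) holds and $\bar p\ge1/(36\mu)$. Since $h_1\le3\mu$, we have $g\ge1-\frac14+\frac12=\frac54$.

Apply Lemma 4.1 with $\varepsilon=\mu\omega$ and $\theta=16n\mu\omega$. By assumption, $\bar p/\theta\ge\omega^{-1/2}$. Each active window multiplies the price by at most $6\mu$. So we always have $A\ge1$ and
$$A\ge\min\Big\{n,\ \frac{\ln(1/\omega)}{2\ln(6\mu)}\Big\}.$$
The lemma gives $M\ge n+\frac14\mathbb EA-\frac1{16}-\frac1{16}\ge n+\frac18\mathbb EA$. ∎

## 5 Bounds for Deterministic Algorithms

Our algorithms make up for bad windows by making fewer than $k$ mistakes in others. A deterministic algorithm cannot do this cheaply, because the adversary can aim all $k$ outliers at whatever it leaves uncovered.

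**Theorem 5.1** (Deterministic Algorithms). *Let $\mu>1$ and $\varepsilon\in(0,1]$, and let $K$ be the mistake bound of Corollary 2.3(a). Consider deterministic algorithms with average volume at most $\mu(\mathrm{Loc}_S+\varepsilon)$ on every sequence.*

*(a) One such algorithm makes at most $\frac\mu{\mu-1}K$ mistakes. Another plays only intervals, possibly empty, and makes at most $\frac{2\mu}{\mu-1}K$ mistakes.*

*(b) Every such algorithm has miscoverage at least $\big(1+\frac{1-2\alpha}{\mu+1}\big)\alpha-3\mu\sqrt\varepsilon$ on some sequence.*

*(c) Every such algorithm that plays only intervals has miscoverage at least $2\alpha-\mu\varepsilon$ on some sequence.*

*Proof.* (a) Let $f_t(y)$ be the probability that the algorithm of Corollary 2.3(a) covers $y$ on day $t$. This function is determined by the past points. It satisfies $\int f_t=v_t$ and $f_t(y_t)=1-e_t$.

Play $\{y:f_t(y)\ge1/\mu\}$. By Markov's inequality, its volume is at most $\mu v_t$. Each mistake has $e_t>1-1/\mu$, and $\sum_te_t\le K$.

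To play an interval, take the convex hull of $\{y:f_t(y)\ge\frac12(1+1/\mu)\}$. Any two points of this set lie together in the random interval with probability at least $1/\mu$. So they are at distance at most $\mu v_t$. Each mistake has $e_t>\frac12(1-1/\mu)$.

(b) Since the algorithm is deterministic, we may choose $y_t$ knowing $C_t$. Put $u=\sqrt\varepsilon$. During the first $W-k$ days of each window, send a point of $[0,u]\setminus C_t$ whenever one exists, until $k$ such points have been sent. Send $0$ on the other days. Let $j\le k$ be the number of such points sent.

- If $j=k$, send a point outside $C_t$ on each of the last $k$ days. Then $\mathrm{Opt}_i\le u$.
- If $j<k$, send a point outside $C_t$ on the next $k-j$ days, and then send zeros. Then $\mathrm{Opt}_i=0$, and the algorithm has played volume at least $u$ on at least $W-2k$ days.

In either case, send $0$ if $C_t=[0,1]$.

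Let $\phi$ be the fraction of windows with $j=k$. The volume guarantee gives $(1-\phi)(1-2\alpha)u\le\mu(\phi u+\varepsilon)$, and hence
$$\phi\ge\frac{1-2\alpha}{\mu+1}-\sqrt\varepsilon .$$
It also shows that $C_t=[0,1]$ on at most $\mu(u+\varepsilon)T\le2\mu\sqrt\varepsilon\,T$ days. So there are at least $(1+\phi)\alpha T-2\mu\sqrt\varepsilon\,T$ mistakes.

(c) An interval other than $[0,1]$ misses $0$ or $1$. On each of the first $2k$ days of a window, send a missed endpoint, or $0$ if there is none. Fill the rest of the window with an endpoint that was sent at least $k$ times. Then $\mathrm{Loc}_S=0$, so the algorithm plays $[0,1]$ on at most $\mu\varepsilon T$ days. It therefore makes at least $2\alpha T-\mu\varepsilon T$ mistakes. ∎

## 6 Future Directions

Our results leave several questions open.

- *Fixed miscoverage rates.* The staircase that attains $\psi(c)$ needs many time scales inside a window, and so needs small $\alpha$. For fixed $\alpha$, we determine the exponent near $c=1$ only up to a constant factor. What is its exact value?
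- *Short windows.* Our upper and lower bounds match when $k$ is large compared with $n$. How much of the learning term $\kappa-k$ is necessary for smaller $k$?
- *Windows chosen in hindsight.* Our algorithms know the window boundaries. Is the exponent the same if the benchmark may choose its own partition?
- *The deterministic tradeoff.* Theorem 5.1 is sharp to first order for large $\mu$ and small $\alpha$. The optimal curve near $\mu=1$ is unknown.
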